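# The Limits of the Blessing of Multiple Outcomes in Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments and outcomes share an unobserved confounder, Wu et al. (2023a) obtain proxies from a missing treatment–outcome edge. The error of their estimator involves a product of two nuisance errors. We determine how far this can be improved. We assume a known graph, at least three continuous treatments, and a finite-state confounder for which every treatment and outcome is a uniformly informative proxy. For every graph in which each outcome has a parent, and all sup-norm accuracies of the outcome models, we find the minimax rate for the averaged dose–response curve around any regular model. With $J$ outcomes of accuracy $\delta$, the rate is $n^{-1/2}$ if some treatment does not affect the target outcome. Otherwise it is $n^{-1/2}+\delta^{\lfloor J/2\rfloor+1}$ or $n^{-1/2}+\delta^{\lceil J/2\rceil}$, depending on the graph.

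For $s$-Hölder outcome models we obtain a threshold. Suppose that $J\ge5$, that $2s$ is an integer, and that exactly one edge is missing, which does not point to the target. Then the rate $n^{-1/2+o(1)}$ is attainable if and only if there are at most $2s\lceil J/2\rceil$ treatments. Finally, we give an example with a continuous confounder in which the product of two errors cannot be improved for any $J$.

## 1 Introduction

Unobserved confounding is a central obstacle to learning causal effects from observational data. Proximal causal learning removes it with two proxies of the confounder (Miao et al., 2018; Cui et al., 2023). Wu et al. (2023a) observed that a study with $I$ treatments and $J$ outcomes can supply its own proxies. In an intensive care unit, for example, a drug and a health indicator that it does not affect can serve as the pair.

Their estimator is doubly robust. It recovers a dose–response curve at rate $n^{-2/5}$, provided that the product of the errors of two bridge functions is small enough. However, the bridge functions generally depend on all the other treatments, so this condition becomes harder to meet as $I$ grows. Moreover, the estimator uses two proxies regardless of how many outcomes were recorded. This raises the question of whether further outcomes can offset further treatments.

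For a finite-state confounder we show that they can, and we find the exact limit. Each outcome casts a vote for the state of the confounder, and the bias of that vote is of the order of the error in its model. A majority of votes has a bias equal to a product of about $J/2$ errors. Conversely, one half of the outcomes can imitate one state while the other half imitates another, and we show that no estimator can detect this.

**Contributions.** The first three results concern a finite-state confounder, under Assumptions 3.1 and 3.2.

1. We define a number $\tau(G,\boldsymbol\delta)$ from the graph and the sup-norm accuracies of the outcome models, through a finite linear system. We prove that the minimax rate around a regular model is $n^{-1/2}+\tau(G,\boldsymbol\delta)$ (Corollary 5.3).
2. We evaluate $\tau$ for equal accuracies (Proposition 4.3). A missing edge into the target outcome removes the nuisance term. All other missing edges together raise its order by at most one.
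3. For Hölder outcome models, we bound the number of treatments compatible with the root-$n$ exponent. The bound is exact for one missing edge away from the target, $J\ge5$ and integer $2s$ (Corollary 5.4).
4. We give a continuous-confounder example with complete proxies and bounded bridge functions in which the product of two errors is optimal for every $J$ (Theorem 4.5).

## 2 Related works

**Multiple Treatments and Multiple Outcomes.** Wang and Blei (2019) and Miao et al. (2022) study multiple treatments, and Zhou et al. (2020) study parallel outcomes. Wu et al. (2023a), Kang et al. (2023) and Miao (2025) combine the two for point or partial identification. Saha et al. (2026) give error bounds for a categorical confounder with parametric outcome models. In contrast, we study minimax rates with nonparametric outcome models.

**Robust Estimation with Proxies.** Doubly robust proximal estimators appear in Cui et al. (2023) and, for continuous treatments, in Wu et al. (2023b). Closest to our upper bound are the multiply robust three-proxy influence functions of Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026). Our votes are the proxy weights used in that line of work. Guo et al. also report work of Egami and Shin on efficiency gains from additional proxies. Higher-order orthogonal moments are studied in other models by Mackey et al. (2018) and Bonhomme et al. (2026). Our contribution is the best possible order, its dependence on the graph, and a lower bound for all estimators.

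**Lower Bounds for Causal Functionals.** We use the structure-agnostic framework of Balakrishnan et al. (2023), with sup-norm errors. In that framework, Jin and Syrgkanis (2025) prove that second-order remainders are optimal for a broad class of regression functionals. For $s$-Hölder nuisances in dimension $d$, Robins et al. (2009) obtain the bound $n^{-4s/(4s+d)}$. The method of mixing over random bumps comes from this literature, and Shen et al. (2020) use a cluster argument like ours. Our construction must cancel an interaction of arbitrary order across latent states while respecting every missing edge.

## 3 Multiple treatments and multiple outcomes

**Problem setup & Notations.** We observe $n$ independent copies of $(\mathbf A,\mathbf Y)\in[0,1]^I\times[0,1]^J$, with $I\ge3$ and $J\ge2$. A known bipartite graph $G$ gives each outcome a nonempty parent set $\mathrm{pa}(j)\subseteq[I]$ of size $d_j$. We call $Y_j$ *saturated* if $d_j=I$.

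**Assumption 3.1 (Shared confounding).** Given $U=u$, the treatments are independent with densities $f_i(\cdot|u)$. Given $\mathbf A=a$ and $U=u$, the outcomes are independent with laws $P_j(\cdot|a,u)$. These laws depend on $a$ only through $a_{\mathrm{pa}(j)}$ and are unchanged by interventions on $\mathbf A$.

Let $m(a,u)=\mathbb E[Y_1|a,u]$. The dose–response curve is
$$\mu(a_1)=\mathbb E[Y_1|\mathrm{do}(a_1)]=\mathbb E\,m(a_1,\mathbf A_{-1},U).$$
For a bounded weight $\omega$, put
$$\theta_\omega=\int_0^1\omega\mu=\mathbb E\left[\frac{\omega(A_1)Y_1}{f_1(A_1|U)}\right].\tag{1}$$
We write $\theta$ for the case $\omega\equiv1$, and $R_n(\mathcal M)=\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|$. A lower bound on $R_n$ also bounds the integrated absolute error of every estimator of $\mu$.

**Assumption 3.2 (Finite confounder and informative proxies).** $U\in[k]$ for a known $k\ge2$, with probabilities $\pi_u$. Let $\psi(y)=(1,y,\dots,y^{k-1})^\top$. Let $L_i$ and $M_j(a)$ be the $k\times k$ matrices with $u$th columns $\mathbb E[\psi(A_i)|u]$ and $\mathbb E[\psi(Y_j)|a,u]$. For a constant $\kappa\ge k$:

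1. $\pi_u\ge1/\kappa$, $1/\kappa\le f_i\le\kappa$, and $f_1(\cdot|u)$ is $\kappa$-Lipschitz.
2. $\|L_i^{-1}\|\le\kappa$ and $\|M_j(a)^{-1}\|\le\kappa$ for all $i,j,a$.
3. $\mathbb E[A_1|U=u+1]-\mathbb E[A_1|U=u]\ge1/\kappa$ for $u<k$.

Condition 2 is a quantitative form of completeness, and condition 3 labels the states. We study two classes of models that satisfy both assumptions.

- **Given outcome models.** A *pilot* is a fixed matrix function $\hat M_j$ of $a_{\mathrm{pa}(j)}$ with first row $(1,\dots,1)$ and $\|\hat M_j\|,\|\hat M_j^{-1}\|\le2\kappa$. For $\boldsymbol\delta\in(0,1]^J$, the class $\mathcal M(\hat M,\boldsymbol\delta)$ requires $\sup_a\|M_j-\hat M_j\|\le\delta_j$ for all $j$.
- **Smooth outcome models.** For $s>0$, the class $\mathcal M_s$ requires Hölder norms $\|M_j\|_{C^s}\le\kappa$. Thus derivatives up to order $\lceil s\rceil-1$ are bounded, and the highest ones are $(s-\lceil s\rceil+1)$-Hölder.

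The treatment mechanism is unknown in both classes.

**Definition 3.3.** A model is *regular* if it satisfies both assumptions with a constant smaller than $\kappa$, and:

- each $f_i(\cdot|u)$ is $C^\infty$, and $P_j(\cdot|a,z)\le\kappa P_j(\cdot|a,u)$ for all $j,a,u,z$;
- the $k^2$ functions $m(a,z)/f_1(a_1|u)$ are linearly independent in $L_1$;
- $\int m(a,u)\prod_{i\ge2}f_i(a_i|u)\,da$ is not constant in $u$.

Appendix A.1 gives a smooth regular model whenever $Y_1$ is saturated. In lower bounds for $\mathcal M_s$, we take $\kappa$ large enough that some regular model has Hölder norms below $\kappa$. Constants $c,C$ may depend on $I,J,k,\kappa,s$ and the regular model. They never depend on $n$, $\boldsymbol\delta$ or $\omega$.

## 4 Lower bounds

### 4.1 The order of robustness

Call $T\subseteq[J]$ *connected* if the subgraph of $G$ on all the treatments and the outcomes in $T$ is connected. The empty set is disconnected. Every superset of a connected set is connected, and $\{j\}$ is connected exactly when $Y_j$ is saturated. Let $\mathcal H$ be the span of the functions of $x\in[k]^J$ that depend only on $x_T$ for some disconnected $T$. Write
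$$\delta^T=\prod_{j\in T}\delta_j,\qquad \delta(u,x)=\prod_{j:\,x_j\ne u}\delta_j .$$

**Definition 4.1.** $\tau(G,\boldsymbol\delta)$ is the least $\tau\ge0$ with the following property. For every array $t\in\mathbb R^{k\times k}$, there are $F:[k]^J\to\mathbb R$ and $H_1,\dots,H_k\in\mathcal H$ such that
$$F(x)+H_u(x)=t(u,x_1)\quad\text{whenever }\delta(u,x)>\tau.\tag{2}$$

Intuitively, $x$ is a pattern of votes, and $\delta(u,x)$ is the weight it can receive when the true state is $u$. The rule $F$ must be correct on all heavy patterns without knowing $u$. The correction $H_u$ may use $u$, because missing edges let treatments act as exact proxies for these terms.

**Theorem 4.2.** *Let $\hat M_1,\dots,\hat M_J$ be the matrices of a regular model. For all $n$ and $\boldsymbol\delta$,*
$$R_n(\mathcal M(\hat M,\boldsymbol\delta))\ge c\,\{n^{-1/2}+\tau(G,\boldsymbol\delta)\}.$$

**Proposition 4.3.**

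1. *If $Y_1$ is not saturated, then $\tau(G,\boldsymbol\delta)=0$.*
2. *System (2) is solvable with all $H_u=0$ at $\tau=\max_{T}\min(\delta^T,\delta^{[J]\setminus T})$.*
3. *If $Y_1$ is saturated and all $\delta_j=\delta<1$, then*
$$\tau(G,\boldsymbol\delta)=\begin{cases}\delta^{\lfloor J/2\rfloor+1}&\text{if no other outcome is saturated},\\ \delta^{\lceil J/2\rceil}&\text{otherwise}.\end{cases}$$

The null-proxy assumption of Wu et al. (2023a) accepts three kinds of missing edge. Proposition 4.3 separates their case (ii), a missing edge into the target, from the other two.

### 4.2 Smooth outcome models

Let $\beta_j=s/d_j$, $\beta_{\max}=\max_j\beta_j$ and $\beta(T)=\sum_{j\in T}\beta_j$. Suppose that $Y_1$ is saturated. Put $S=\{1,j'\}$ if there is another saturated outcome $Y_{j'}$, and $S=\{1\}$ otherwise. With $S^c=[J]\setminus S$, define
$$\bar\rho=\beta_{\max}+\min_{T\subseteq S^c}\max\{\beta(T),\beta(S^c\setminus T)\}.$$

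**Theorem 4.4.** *If $Y_1$ is saturated, then for large $n$,*
$$R_n(\mathcal M_s)\ge c\,n^{-\min\{1/2,\ 2\bar\rho/(1+2\bar\rho)\}}.$$

### 4.3 A continuous confounder

We now drop Assumption 3.2. Suppose that $Y_1$ is saturated, that $A_2\not\to Y_2$, and that the outcomes have $d\ge1$ parents in common. Let $U$ be uniform on the circle $\mathbb R/\mathbb Z$, and let
$$A_i=U+\epsilon_i,\qquad Y_j=U+\alpha(\mathbf A)+\epsilon'_j\ \ (j\ge2),\qquad Y_1\sim\mathrm{Bernoulli}(m(\mathbf A,U)).$$
The noises are independent with density $f(x)=3/(5-4\cos2\pi x)$. The function $\alpha$ depends only on the common parents. We require that $m\in[1/4,3/4]$ and that $\{m(a,u)-\frac12\}f(a_2-u)$ be a trigonometric polynomial in $u$ of degree at most $I$.

Let $\mathcal C(\delta_1,\delta_2)$ be the class of these models with $|m-\frac12|\le\delta_1$ and $|\alpha|\le\delta_2$. Let $\mathcal C_s$ be the class in which $\alpha$ and every $m(\cdot,u)$ have $C^s$ norm at most one.

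**Theorem 4.5.** *Fix any $J\ge2$. In these models the proxies $Z=Y_2$ and $W=A_2$ are complete, and bounded bridge functions exist. On $\mathcal C(\delta_1,\delta_2)$, the outcome and treatment bridges are within $C\delta_1$ and $C\delta_2$ of known functions. For $\delta_1,\delta_2\in(0,1]$,*
$$c\,\delta_1\delta_2\le R_n(\mathcal C(\delta_1,\delta_2))\le C(n^{-1/2}+\delta_1\delta_2).$$
*If $d>4s$, then $R_n(\mathcal C_s)\ge c\,n^{-4s/(4s+d)}$ for large $n$.*

With a continuous confounder, all auxiliary outcomes can shift together to a nearby state. Their votes then agree on the wrong answer.

## 5 Estimation

Given pilots, the *vote* of outcome $j$ is $V_j(a,y_j)=\hat M_j(a)^{-1}\psi(y_j)\in\mathbb R^k$. Let $\hat m(a,\cdot)$ be the second row of $\hat M_1(a)$, and let $w_u=1/f_1(\cdot|u)$. Fix a solution of (2) that is linear in $t$, and write $H_u=\sum_TH_{u,T}(x_T)$ over disconnected $T$. At each $a$, apply this solution to $t(u,z)=\omega(a_1)w_u(a_1)\hat m(a,z)$. Define
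$$\mathsf S_0=\sum_xF(x)\prod_{j}V_{j,x_j},\qquad \mathsf S_{u,T}=\sum_{x_T}H_{u,T}(x_T)\prod_{j\in T}V_{j,x_j},$$
$$\Lambda=\mathbb E\,\mathsf S_0+\sum_{u,T}\mathbb E[1\{U=u\}\,\mathsf S_{u,T}].\tag{3}$$
We estimate $w_u$ on a separate fold. We estimate the first term of (3) by a sample mean, and the other terms by combining coordinates from pairs of units (Appendix C.2).

**Theorem 5.1.** *For any pilots, there is an estimator such that, uniformly over $\mathcal M(\hat M,\boldsymbol\delta)$,*
$$\mathbb E|\hat\theta_\omega-\theta_\omega|\le C\{\|\omega\|_2\,n^{-1/2}+\|\omega\|_1\,\tau(G,\boldsymbol\delta)\}.$$

For $\mathcal M_s$ we build the votes from the data. We undersmooth each outcome model on its own fold, following an idea of Newey and Robins (2018). Let
$$\rho=\min_{T\subseteq[J]}\max\{\beta(T),\beta([J]\setminus T)\}.$$

**Theorem 5.2.** *Suppose that $G$ has a missing edge. For every $\eta>0$, there is an estimator such that, uniformly over $\mathcal M_s$,*
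$$\mathbb E|\hat\theta_\omega-\theta_\omega|\le C_\eta\{\|\omega\|_2\,n^{-1/2}+\|\omega\|_1\,n^{-\rho+\eta}\}.$$

**Corollary 5.3.** *If the pilots are those of a regular model, then $R_n(\mathcal M(\hat M,\boldsymbol\delta))\asymp n^{-1/2}+\tau(G,\boldsymbol\delta)$.*

**Corollary 5.4.** *Let $Y_1$ be saturated, and let $G$ have a missing edge.*

1. *The rate $n^{-1/2}$ is attainable on $\mathcal M_s$ if $\sum_js/d_j>1$. It is unattainable if $\sum_js/d_j<1-3\beta_{\max}$.*

*Suppose further that exactly one edge is missing and $J\ge3$. Put $r=\lceil J/2\rceil$.*

2. *If $J\ge5$ and $2s$ is an integer, then $R_n(\mathcal M_s)=n^{-1/2+o(1)}$ if and only if $I\le2sr$.*
3. *On $\mathcal M_2$, the curve $\mu$ can be estimated with expected integrated absolute error $O(n^{-2/5})$ if $I<5r$. This is impossible if $I>6r+1$.*

Part 3 does not contradict the convergence theorem in Wu et al. (2023a), which assumes a rate for the bridge functions. It shows that, on $\mathcal M_2$ with one missing edge away from the target, the rate $n^{-2/5}$ requires $J$ to grow linearly with $I$.

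## 6 Examples

We evaluate the rate on the two graphs of Wu et al. (2023a), under Assumption 3.2 and with equal accuracies. We borrow only the graphs, since their simulation uses a continuous confounder.

| Graph | Target outcome | Saturated outcomes | Minimax rate |
|---|---|---|---|
| Synthetic, $I=5$, $J=4$ | $Y_1$ | $Y_1$ | $n^{-1/2}+\delta^3$ |
| Synthetic | $Y_2$, $Y_3$ or $Y_4$ | $Y_1$ | $n^{-1/2}$ |
| Sepsis, $I=J=3$ | Platelets | Platelets | $n^{-1/2}+\delta^2$ |
| Sepsis | White cell count or blood pressure | Platelets | $n^{-1/2}$ |

Among these targets, a second-order remainder is optimal only for platelets.

## 7 Conclusions and Discussions

With a finite-state confounder and a saturated target, every two additional outcomes raise the order of robustness by one, and no estimator does better. Theorem 4.5 shows that this gain can disappear when the confounder is continuous.

**Limitation and Future Works.** We assume that $G$ and $k$ are known, measure pilot errors in sup norm, and do not optimize the dependence of constants on $I$ and $J$. Below the root-$n$ threshold, we only place the Hölder exponent between $\rho$ and $2\bar\rho/(1+2\bar\rho)$. The exact Hölder threshold for general graphs also remains open.

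## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
- Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2023). Semiparametric proximal causal inference. *JASA*.
- Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
- Jin, J., and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D., and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.
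- Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Kuroki, M., and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Miao, W., Hu, W., Ogburn, E. L., and Zhou, X.-H. (2022). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*.
- Newey, W. K., and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
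- Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
- Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*.
- Wang, Y., and Blei, D. M. (2019). The blessings of multiple causes. *JASA*.
- Wu, Y., Liu, M., Yan, J., Fu, Y., Wang, S., Wang, Y., and Sun, X. (2023a). The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283.
- Wu, Y., Fu, Y., Wang, S., and Sun, X. (2023b). Doubly robust proximal causal learning for continuous treatments. arXiv:2309.12819.
- Zhou, Y., Tang, D., Kong, D., and Wang, L. (2020). The promises of parallel outcomes. arXiv:2012.05849.
- Zhou, Y., and Tchetgen Tchetgen, E. (2024). Causal inference for a hidden treatment. Preprint.

# Appendix

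## A Preliminaries

### A.1 A regular model

Let $Y_1$ be saturated. Take $\pi$ uniform, $f_i(x|u)\propto e^{ux}$, and $P_j(dy|a,u)\propto e^{uyb_j}dy$, where $b_j=1+\sum_{i\in\mathrm{pa}(j)}a_i$.

A nonzero combination of $k$ distinct exponentials changes sign at most $k-1$ times. It therefore cannot be orthogonal to all polynomials of degree below $k$. Hence $L_i$ and $M_j(a)$ are invertible, uniformly in $a$ by compactness. Monotone likelihood ratios show that $\mathbb E[A_1|u]$ and the integral in Definition 3.3 increase strictly in $u$.

Finally, $m(a,z)=(1-e^{-zb_1})^{-1}-(zb_1)^{-1}$. As a function of complex $b_1$, it has a pole at $2\pi\mathrm i/z$ that no smaller $z$ shares. These $k$ functions are thus linearly independent. So are their products with the functions $e^{-ua_1}$, because $(a_1,b_1)$ fills an open set. The model is regular for large $\kappa$.

### A.2 Random fields

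Fix a smooth function $B$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}B(x-l)^2=1$. A *field* on a nonempty $D\subseteq[I]$, with scale $h\le1$ and *volume* $v=h^{|D|}$, is
$$\sigma(a)=\sum_{l\in\mathbb Z^D}\varepsilon_l\prod_{i\in D}B(a_i/h-l_i),$$
where the $\varepsilon_l$ are independent uniform signs. A field is bounded, has the same law as its negative, and satisfies $\mathbb E\sigma(a)^2=1$. Its derivatives of order $l$ are $O(h^{-l})$.

Given several fields, call $a$ and $a'$ *neighbors* if $\max_{i\in D}|a_i-a'_i|<2h$ for one of them. Points that are not neighbors share no random sign. The neighbors of a point have Lebesgue measure $O(v)$.

**Lemma A.1.** *Let $P^\pm$ be random members of a class $\mathcal M$, built from at most $C_0$ independent fields of volume $v$. Suppose that they have the same nonrandom treatment density, bounded by $C_0$. Suppose that $\mathbf Y$ given $\mathbf A=a$ has density $\ell^\pm(a,y)\ge1/C_0$ relative to a fixed probability kernel, and that this density depends on the fields only through their values at $a$. Put $\mathcal L_l^\pm=\mathbb E\prod_{i=1}^l\ell^\pm(a^i,y^i)$, with the expectation taken over the fields. Assume that, for some $\Delta>0$:*

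- *(a) $\mathcal L_1^+=\mathcal L_1^-$;*
- *(b) $|\mathcal L_l^+-\mathcal L_l^-|\le C_0^l\Delta$ for all $l$;*
- *(c) $|\mathbb E\theta(P^+)-\mathbb E\theta(P^-)|\ge\Delta/C_0$ and $\operatorname{Var}\theta(P^\pm)\le C_0v$.*

*Then there is $c=c(C_0,I)>0$ such that $\max(nv,\ n^2v\Delta^2,\ v/\Delta^2)\le c$ implies $R_n(\mathcal M)\ge c\Delta$.*

*Proof.* Condition on the $n$ treatment vectors, and form the components of their neighbor graph. Both mixture laws of the outcomes factor over these components. By (a), a singleton contributes zero to the squared Hellinger distance. By (b), a component of size $l$ contributes at most $C_0^{3l}\Delta^2$.

Counting spanning trees, a given set of $l$ units is connected with probability at most $l^{l-2}(Cv)^{l-1}$. By subadditivity, the squared Hellinger distance between the two mixtures is at most
$$\Delta^2\sum_{l\ge2}\binom nl l^{l-2}(Cv)^{l-1}C_0^{3l}\le\Delta^2\sum_{l\ge2}(en)^l(Cv)^{l-1}C_0^{3l}\le C'n^2v\Delta^2 .$$
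For small $c$, their total variation distance is at most $1/4$.

Given an estimator, select the mixture whose mean of $\theta$ is nearer to it. This test errs with probability at least $3/8$ under one of the mixtures. By Chebyshev's inequality, $\theta(P^\pm)$ is within $\Delta/(4C_0)$ of its mean with probability at least $7/8$. Under that mixture, the estimation error is therefore at least $\Delta/(4C_0)$ with probability at least $1/4$. ∎

## B Lower bounds

### B.1 Certificates and proof of Proposition 4.3

A *certificate of level $\Delta$* is a family $\nu_1,\dots,\nu_k:[k]^J\to\mathbb R$ such that:

- $\sum_u\nu_u=0$, and each $\nu_u$ is orthogonal to $\mathcal H$;
- $\sum_{x:x_1=z}\nu_u(x)\ne0$ for some $u,z$;
- $\nu_u(x)\ne0$ implies $\delta(u,x)\ge\Delta$.

By linear duality, a certificate exists exactly when the equations (2) indexed by $\delta(u,x)\ge\Delta$ are unsolvable for some $t$. For $\Delta>0$, this is equivalent to $\tau(G,\boldsymbol\delta)\ge\Delta$. Only finitely many index sets can occur. We may therefore choose certificates, and linear solution maps for (2), from finite lists that do not depend on $\boldsymbol\delta$.

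When $Y_1$ is saturated, there are explicit certificates. Fix $T\subseteq S^c$. Let $x$ and $x'$ both equal $1$ on $T$ and $2$ on $S^c\setminus T$. Set $x_1=1$ and $x'_1=2$. If $S=\{1,j'\}$, also set $x_{j'}=2$ and $x'_{j'}=1$. Take
$$\nu_1=-\nu_2=\mathbf 1_x-\mathbf 1_{x'},\qquad \nu_u=0\quad(u>2).\tag{4}$$
A disconnected set contains no saturated outcome, so every function in $\mathcal H$ agrees at $x$ and $x'$. Each of $x,x'$ differs from each state $u\in\{1,2\}$ in at most one coordinate of $S$. Thus (4) is a certificate of level
$$\min_{j\in S}\delta_j\cdot\min(\delta^T,\delta^{S^c\setminus T}).\tag{5}$$

*Proof of Proposition 4.3.* For part 1, the set $\{1\}$ is disconnected. Take $F=0$ and $H_u(x)=t(u,x_1)$.

For part 2, let $u\ne z$ and $T=\{j:x_j\ne u\}$. Then $\delta(u,x)=\delta^T$ and $\delta(z,x)\le\delta^{[J]\setminus T}$. At the stated $\tau$, each $x$ therefore occurs in at most one equation, which we use to define $F(x)$.

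For part 3, a balanced $T$ in (5) gives both lower bounds. Part 2 matches them unless $J=2l$ and only $Y_1$ is saturated. In that case, we must solve (2) for all $x$ that differ from $u$ in at most $l$ coordinates. A pattern occurs in more than one equation only if it has $l$ entries $u$ and $l$ entries $z$, and it then occurs in exactly two.

Take $H_u(x)=\sum_{j\ge2}\lambda_u(x_j)$ with $\lambda_u(u)=0$. This function lies in $\mathcal H$. The two equations for $F(x)$ agree if
$$l\lambda_u(z)-(l-1)\lambda_z(u)=t(u,u)-t(z,u),$$
$$(l-1)\lambda_u(z)-l\lambda_z(u)=t(u,z)-t(z,z).$$
These correspond to $x_1=u$ and $x_1=z$. Each pair $\{u,z\}$ has its own unknowns, and the determinant is $1-2l\ne0$. ∎

### B.2 Proof of Theorem 4.2

For the term $n^{-1/2}$, move mass $cn^{-1/2}$ between two states at which the integral in Definition 3.3 differs. This leaves every $M_j$ unchanged and moves $\theta$ by order $n^{-1/2}$. The chi-square divergence per observation is $O(c^2/n)$, so Le Cam's two-point bound applies.

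Now let $\nu$ be a certificate of level $\Delta=\tau(G,\boldsymbol\delta)>0$. Unmarked quantities refer to the regular model, and $p(a,u)=\pi_u\prod_if_i(a_i|u)$. The function
$$\Phi(a)=\sum_{u,x}\nu_u(x)\,m(a,x_1)/f_1(a_1|u)$$
is nonzero in $L_1$ by regularity. Choose a monomial $\chi(a)$ with $\int\chi\Phi\ne0$. For a small constant $\gamma\in(0,1)$, put $\lambda_u(a)=\gamma\Delta\,\chi(a)/p(a,u)$.

We keep the law of $(\mathbf A,U)$, and replace each outcome kernel by
$$P_j(\cdot|a,u)+\sum_{z\ne u}e_{j,u,z}(a)\{P_j(\cdot|a,z)-P_j(\cdot|a,u)\}.\tag{6}$$
We will choose random functions $e_{j,u,z}$ so that the mean law of $\mathbf Y$ given $(a,u)$ is
$$\bigotimes_jP_j(\cdot|a,u)\ \pm\ \lambda_u(a)\sum_x\nu_u(x)\bigotimes_jP_j(\cdot|a,x_j).\tag{7}$$

**Step 1: an algebraic form of (7).** Fix $u$. Consider commuting symbols $\xi_{j,z}$, for $z\ne u$, with $\xi_{j,z}\xi_{j,z'}=0$ for all $z,z'$. Identify the monomial $\prod_{j\in T}\xi_{j,z_j}$ with the signed measure
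$$\bigotimes_{j\in T}\{P_j(\cdot|a,z_j)-P_j(\cdot|a,u)\}\otimes\bigotimes_{j\notin T}P_j(\cdot|a,u).$$
The product of the kernels (6) then corresponds to $\prod_j(1+\sum_ze_{j,u,z}\xi_{j,z})$. The law (7) corresponds to $1\pm\lambda_u\mathcal N_u$, where
$$\mathcal N_u=\sum_x\nu_u(x)\prod_{j:x_j\ne u}(1+\xi_{j,x_j}).$$

The coefficient of $\prod_{j\in T}\xi_{j,z_j}$ in $\mathcal N_u$ is $\sum_{x:x_T=z_T}\nu_u(x)$. It vanishes unless $T$ is connected and $\delta^T\ge\Delta$. Hence every monomial of $\mathcal N_u^q$ has a connected support $T$ with $\delta^T\ge\Delta^q$. In particular, $\mathcal N_u$ is nilpotent, and
$$\log(1\pm\lambda_u\mathcal N_u)=\sum_{q=1}^J\frac{(-1)^{q-1}}q(\pm\lambda_u)^q\mathcal N_u^q=\sum_g c_g(\pm\lambda_u)^q\,\xi^g .\tag{8}$$
Here $g=(u,q,T,z_T)$ indexes the nonzero terms, $c_g$ is a constant, and $\xi^g=\prod_{j\in T}\xi_{j,z_j}$.

**Step 2: realizing one term.** The function $c_g\{\chi(a)/p(a,u)\}^q$ is a product of smooth univariate functions. Since $T$ is connected, each treatment is a parent of some $j\in T$. The function therefore factors as $\prod_{j\in T}b_{g,j}(a_{\mathrm{pa}(j)})$, with fixed smooth $b_{g,j}$. Set
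$$\epsilon_{g,j}=\delta_j\{(\gamma\Delta)^q/\delta^T\}^{1/|T|}\le\gamma^{1/J}\delta_j ,$$
so that $\prod_{j\in T}\epsilon_{g,j}=(\gamma\Delta)^q$.

Connectedness also gives a spanning tree on $T$ in which adjacent outcomes share a parent. To each tree edge $\{j,j''\}$, attach a new independent field of volume $v$ on $\mathrm{pa}(j)\cap\mathrm{pa}(j'')$. Let $e_{g,j}$ be $\epsilon_{g,j}b_{g,j}$ times the product of the fields on the edges at $j$. At one chosen vertex, also multiply by $(\pm1)^q$. Then $e_{g,j}$ depends only on $a_{\mathrm{pa}(j)}$.

A product of the $e_{g,j}(a)$ over a nonempty proper subset of $T$ contains some field exactly once, so it has mean zero. The full product contains each field twice. Therefore
$$\mathbb E\prod_{j\in T}(1+e_{g,j}\xi_{j,z_j})=1+c_g(\pm\lambda_u)^q\xi^g=\exp\{c_g(\pm\lambda_u)^q\xi^g\}.$$

**Step 3: combining the terms.** Let $e_{j,u,z}$ be the sum of $e_{g,j}$ over the terms with state $u$, $j\in T$ and $z_j=z$. By the relations among the symbols, independence across terms, and (8),
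$$\mathbb E\prod_j\Big(1+\sum_ze_{j,u,z}\xi_{j,z}\Big)=\prod_g\mathbb E\prod_{j\in T}(1+e_{g,j}\xi_{j,z_j})=1\pm\lambda_u\mathcal N_u .$$
This proves (7).

We have $|e_{j,u,z}|\le C\gamma^{1/J}\delta_j$. For small $\gamma$, (6) is thus a probability law whose density relative to $P_j(\cdot|a,u)$ lies in $[1/2,3/2]$. Its moment matrix is within $\delta_j$ of $M_j$ and satisfies Assumption 3.2. The resulting models $P^\pm$ belong to $\mathcal M(\hat M,\boldsymbol\delta)$.

**Step 4: checking Lemma A.1.** Multiply (7) by $p(a,u)$ and sum over $u$. The perturbation vanishes because $\sum_u\nu_u=0$, which gives (a).

By (1) and (7), $\mathbb E\theta(P^\pm)=\theta\pm\gamma\Delta\int\chi\Phi$. Also, $\theta(P^\pm)$ is the integral of a bounded random function whose values at non-neighbors are independent. Its variance is $O(v)$, which gives (c).

For (b), take densities relative to the regular model:
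$$\ell^\pm(a,y)=\sum_u\mathbb P(U=u|a,y)\prod_j\Big[1+\sum_{z\ne u}e_{j,u,z}(a)\Big\{\frac{dP_j(\cdot|a,z)}{dP_j(\cdot|a,u)}(y_j)-1\Big\}\Big]\ge2^{-J}.$$
Expand $\prod_{i\le l}\ell^\pm(a^i,y^i)$ into at most $C^l$ monomials in the $e_{g,j}(a^i)$. In one monomial, let $n_{g,j}$ count the factors $e_{g,j}$.

Each field is symmetric, so the mean of the monomial is zero unless $n_{g,j}+n_{g,j''}$ is even on every tree edge. For each $g$, all the $n_{g,j}$ then have the same parity. If the mean differs between $P^+$ and $P^-$, this parity is odd for some $g$. The monomial then contains $\prod_{j\in T}\epsilon_{g,j}\le\Delta$, and its other factors are bounded by $C^l$. This gives (b).

All constants are independent of $v$. Taking $v$ small enough completes the proof. ∎

### B.3 Proof of Theorem 4.4

The bound $cn^{-1/2}$ follows as in B.2, so assume $\bar\rho<1/2$. Set $\delta_j=v^{\beta_{\max}}$ for $j\in S$ and $\delta_j=v^{\beta_j}$ otherwise. By (5), there is a certificate (4) of level $\Delta=v^{\bar\rho}$. We apply the construction of B.2 to it.

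The patterns $x,x'$ differ only on $S$, so the support of every term in (8) meets $S$. Choose each tree to be a star centered in $S$. The field joining the center to a leaf $j$ lives on $\mathrm{pa}(j)$ and has scale $v^{1/d_j}$. Hence
$$\|e_{g,j}\|_{C^s}\le C\epsilon_{g,j}v^{-\beta_j}\ \text{ at a leaf},\qquad \|e_{g,j}\|_{C^s}\le C\epsilon_{g,j}v^{-\beta_{\max}}\ \text{ at the center}.$$
Both bounds are at most $C\gamma^{1/J}$. Since $C^s$ is an algebra, $P^\pm\in\mathcal M_s$ for small $\gamma$.

Take $v=c_1n^{-2/(1+2\bar\rho)}$ with $c_1$ small. Then $n^2v\Delta^2=c_1^{1+2\bar\rho}$. Both $nv$ and $v/\Delta^2$ tend to zero because $\bar\rho<1/2$. Lemma A.1 gives the result. ∎

### B.4 Proof of Theorem 4.5

**Proxies and upper bound.** Treat $A_3,\dots,A_I$ as covariates. The Fourier coefficients of $f$ are $2^{-|l|}$, so convolution with $f$ is injective. Given $\mathbf A_{-2}$, each conditional expectation operator among $U$, $W$ and $Z$ is a composition of such convolutions, shifts, and multiplications by positive continuous functions. All these operators are injective, which is completeness.

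The function
$$q_\alpha=\{5-8\cos2\pi(Y_2-\alpha(\mathbf A)-A_1)\}/3$$
satisfies $\mathbb E[q_\alpha|\mathbf A,U]=1/f(A_1-U)$. It is the treatment bridge, and $|q_\alpha-q_0|\le C\delta_2$.

The regression $\int m(a,u)f(a_2-u)\,da_2$ is a trigonometric polynomial in $u$ of degree at most $I$. Multiplying its $l$th coefficient by $2^{|l|}$ gives the outcome bridge, which is within $C\delta_1$ of $1/2$.

Estimate $\theta$ by $\frac12$ plus the sample mean of $q_0\cdot(Y_1-\frac12)$. The variance is $O(1/n)$. The bias is
$$\mathbb E\big[\mathbb E(q_0-q_\alpha|\mathbf A,U)\,\{m(\mathbf A,U)-\tfrac12\}\big]=O(\delta_1\delta_2).$$

**Lower bounds.** Let $\sigma$ be a field of scale $h$ on the common parents, and let $p(a,u)=\prod_if(a_i-u)$. Define
$$\alpha=\gamma\delta_2\sigma,\qquad m^\pm(a,u)=\frac12\pm\gamma\delta_1\sigma(a)\frac{\sin2\pi\{u+\alpha(a)-a_1\}}{p(a,u)}.$$
Since $1/f$ is a trigonometric polynomial of degree one, these models lie in $\mathcal C(\delta_1,\delta_2)$ for small $\gamma$.

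Take densities relative to the uniform law on $\{0,1\}\times(\mathbb R/\mathbb Z)^{J-1}$. They are bounded below. Substituting $u'=u+\alpha(a)$ in the perturbation term gives
$$\ell^\pm(a,y)=\Phi_0(a,y,\gamma\delta_2\sigma(a))\pm\gamma\delta_1\sigma(a)\Phi_1(a,y),$$
where, with $p(a)=\int p(a,u)du$,
$$\Phi_0(a,y,b)=\int\frac{p(a,u)}{p(a)}\prod_{j\ge2}f(y_j-u-b)\,du,$$
$$\Phi_1(a,y)=\frac{2(2y_1-1)}{p(a)}\int\sin2\pi(u'-a_1)\prod_{j\ge2}f(y_j-u')\,du'.$$

Condition (a) of Lemma A.1 holds because $\mathbb E\sigma=0$. The difference $\mathcal L_l^+-\mathcal L_l^-$ vanishes when $\delta_1=0$. By symmetry of $\sigma$, it also vanishes when $\delta_2=0$. Its mixed derivative in $(\delta_1,\delta_2)$ is bounded by $C^l$, so (b) holds with $\Delta=\delta_1\delta_2$.

Integration over $u$ gives
$$\theta(P^\pm)=\frac12\mp\frac23\gamma\delta_1\int\sigma\sin(2\pi\gamma\delta_2\sigma)\,da .$$
When $|\alpha|\le1/4$, the integrand is at least $4\gamma\delta_2\sigma^2$. The means are therefore separated by $c\Delta$, and the variances are $O(h^d)$. This gives (c), and taking $h$ small proves the first lower bound.

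For the second, put $\delta_1=\delta_2=h^s$. The models lie in $\mathcal C_s$ for small $\gamma$. When $d>4s$, the choice $h=c_1n^{-2/(4s+d)}$ with small $c_1$ meets the conditions of Lemma A.1 for large $n$. ∎

## C Estimation

We split the sample into a fixed number of folds of size proportional to $n$. We may assume that $n$ is large, since $|\theta_\omega|\le\|\omega\|_1\le\|\omega\|_2$. Let $\phi_i=L_i^{-1}\psi$, so that $\mathbb E[\phi_{i,u}(A_i)|U]=1\{U=u\}$.

### C.1 The treatment mechanism

**Lemma C.1.** *Under Assumptions 3.1 and 3.2:*

1. *The quantities $1/\pi_u$ and $L_i^{-1}$ are values of a fixed, compactly supported, smooth function of $\mathbb E[\bigotimes_i\psi(A_i)]$. They therefore have bounded estimators with total error $\zeta$ satisfying $\mathbb E\zeta^2\le C/n$.*
2. *There are bounded estimators $\hat w_u$ such that $\mathbb E|\int(\hat w_u-w_u)\Phi|\le C\|\Phi\|_2n^{-1/2}$ for every fixed $\Phi\in L_2[0,1]$.*

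*Proof.* We use the standard eigendecomposition argument (Kuroki and Pearl, 2014). We have
$$\mathbb E[A_1\psi(A_2)\psi(A_3)^\top]\;\mathbb E[\psi(A_2)\psi(A_3)^\top]^{-1}=L_2\operatorname{diag}(\mathbb E[A_1|u])L_2^{-1}.$$
The eigenvalues are ordered and separated. The eigenvectors with first entry one are the columns of $L_2$. Then $\pi=L_2^{-1}\mathbb E\psi(A_2)$, and for $i\ne2$,
$$L_i^\top=\operatorname{diag}(\pi)^{-1}L_2^{-1}\mathbb E[\psi(A_2)\psi(A_i)^\top].$$
These operations are smooth near the compact closure of the set of attainable moments. A smooth cutoff gives part 1.

For part 2, use a new fold. Let $\hat f$ be the histogram of $A_1$ with $\lceil\sqrt n\rceil$ bins, with each unit weighted by the estimate of $\phi_{2,u}(A_2)/\pi_u$. Conditionally on the first fold,
$$\mathbb E\hat f=f_1(\cdot|u)+O(n^{-1/2}+\zeta),\qquad \operatorname{Var}\hat f(a_1)\le Cn^{-1/2},\qquad \operatorname{Var}\int\Phi\hat f\le C\|\Phi\|_2^2/n .$$
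Let $\hat w_u=\iota(\hat f)$, where $\iota$ is smooth, compactly supported, and equal to $1/x$ near $[1/\kappa,\kappa]$. Taylor's formula gives
$$\hat w_u-w_u=-w_u^2(\hat f-f_1)+O\{(\hat f-f_1)^2\}.$$
Integrating against $\Phi$ and using the three bounds proves part 2. ∎

### C.2 Proof of Theorem 5.1

**Bias.** The identity $\hat M_jV_j=\psi(Y_j)$ gives $\sum_zV_{j,z}=1$ and $\sum_z\hat m(\mathbf A,z)V_{1,z}=Y_1$. By (1),
$$\theta_\omega=\mathbb E\sum_xt(U,x_1)\prod_jV_{j,x_j}.$$
Conditional independence of the outcomes then yields
$$\Lambda-\theta_\omega=\mathbb E\sum_x\{F(x)+H_U(x)-t(U,x_1)\}\prod_j\mathbb E[V_{j,x_j}|\mathbf A,U].$$
The vector $\mathbb E[V_j|a,u]$ is column $u$ of $\hat M_j^{-1}M_j$. Its entries are $1\{z=u\}+O(\delta_j)$, so the product is $O(\delta(U,x))$. The braces vanish when $\delta(U,x)>\tau$, and are $O(|\omega(A_1)|)$ otherwise. Hence
$$|\Lambda-\theta_\omega|\le C\|\omega\|_1\tau.\tag{9}$$

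**Estimating the corrections.** Let $T$ be disconnected. There are partitions $[I]=D\sqcup D'$, with both parts nonempty, and $T=T_1\sqcup T_2$, such that the parents of $T_1$ lie in $D$ and those of $T_2$ lie in $D'$. Pick $i\in D$ and $i'\in D'$.

Given $U$, the blocks $(\mathbf A_D,\mathbf Y_{T_1})$ and $(\mathbf A_{D'},\mathbf Y_{T_2})$ are independent. For two independent units $(\mathbf A,\mathbf Y)$ and $(\mathbf A',\mathbf Y')$, conditioning on both latent states gives
$$\mathbb E\Big[\mathsf S_{u,T}(\mathbf A_D,\mathbf A'_{D'},\mathbf Y_{T_1},\mathbf Y'_{T_2})\frac{\phi_{i',u}(A_{i'})\,\phi_{i,u}(A'_i)}{\pi_u}\Big]=\mathbb E[1\{U=u\}\mathsf S_{u,T}].$$
On a new fold, average $\mathsf S_0$ and these statistics over disjoint pairs of units, substituting the estimates of Lemma C.1. Their sum is $\hat\theta_\omega$.

**Stochastic error.** Given the estimates of Lemma C.1, $\hat\theta_\omega$ has variance $O(\|\omega\|_2^2/n)$ and mean $\Lambda(\hat w)+O(\zeta\|\omega\|_1)$. By linearity in $t$,
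$$\Lambda(\hat w)-\Lambda(w)=\sum_u\int(\hat w_u-w_u)\Phi_u$$
for nonrandom functions with $|\Phi_u|\le C|\omega|$. Lemma C.1 gives
$$\mathbb E|\hat\theta_\omega-\Lambda|\le C\|\omega\|_2n^{-1/2}.\tag{10}$$
Together with (9), this proves the theorem. ∎

### C.3 Proof of Theorem 5.2

Let $\eta'=\min(1/2,\eta/\rho)$ and $K=n^{1-\eta'}$. Constants here may depend on $\eta$. Use the solution of (2) from Proposition 4.3(2), with $\delta_j=K^{-\beta_j}$. It has $H_u=0$ and $\tau=K^{-\rho}$.

The score $\mathsf S_0$ is multilinear in the blocks
$$\Gamma_1=\hat m\otimes\hat M_1^{-1},\qquad\Gamma_j=\hat M_j^{-1}\quad(j\ge2).$$
It is therefore defined for arbitrary bounded blocks, and
$$\Lambda(\Gamma)=\int\mathcal Q_a(\Gamma_1(a),\dots,\Gamma_J(a))\,da,$$
where $\mathcal Q_a$ is multilinear with norm $O(|\omega(a_1)|)$. The bound (10) holds for any bounded blocks.

**Step 1: local approximations.** For outcome $j$, divide $[0,1]^{\mathrm{pa}(j)}$ into cubes $Q$ of side $h=1/\lceil K^{1/d_j}\rceil$. Let $\mathbb E_Q$ denote expectation given $\mathbf A_{\mathrm{pa}(j)}\in Q$. Let $\mathbf p(a)$ list the monomials of degree below $s$ in the position $b\in[0,1]^{d_j}$ of $a$ within $Q$.

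Suppose that bounded variables $\ell_u$ satisfy, on $Q$,
$$\mathbb E[\ell_u|\mathbf A_{\mathrm{pa}(j)},Y_j,U]=1\{U=u\}+O(h^s).\tag{11}$$
Define column $u$ of $\bar M_j(a)$, for $a\in Q$, as
$$\mathbb E_Q[\ell_u\psi(Y_j)\mathbf p^\top]\;\mathbb E_Q[\ell_u\mathbf p\mathbf p^\top]^{-1}\,\mathbf p(a).\tag{12}$$

By the density bounds, $\Sigma=\mathbb E_Q[1\{U=u\}\mathbf p\mathbf p^\top]$ has eigenvalues bounded above and away from zero. Let $\Theta\mathbf p$ be a Taylor polynomial on $Q$ of column $u$ of $M_j$. The two expectations in (12) equal $\Theta\Sigma+O(h^s)$ and $\Sigma+O(h^s)$. Hence $\bar M_j=M_j+O(h^s)$ uniformly. The first row of $\bar M_j$ consists of ones, since (12) reproduces constants.

It remains to supply $\ell_u$. If $Y_j$ is not saturated, take $\ell_u=\phi_{i,u}(A_i)$ for some $i\notin\mathrm{pa}(j)$. Then (11) holds exactly.

If $Y_j$ is saturated, choose an unsaturated outcome $Y_{j_0}$. Apply the preceding case to $j_0$ on the projection $Q'$ of $Q$ onto $\mathrm{pa}(j_0)$. This gives an approximation of $M_{j_0}$ with error $O(h^s)$. Let $\Omega$ be the $L_2(Q')$ projection of its inverse onto polynomials of degree below $s$. This projection is bounded in sup norm, and $M_{j_0}^{-1}$ has bounded $C^s$ norm. So $\Omega=M_{j_0}^{-1}+O(h^s)$, and $\ell=\Omega(\mathbf A)\psi(Y_{j_0})$ satisfies (11).

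For large $n$, the $\bar M_j$ are pilots with errors $O(K^{-\beta_j})$. Let $\bar\Gamma$ be their blocks. The argument for (9) gives
$$|\Lambda(\bar\Gamma)-\theta_\omega|\le C\|\omega\|_1K^{-\rho}.\tag{13}$$

**Step 2: nearly unbiased blocks.** Step 1 uses a fixed number of bounded moments. They are taken under at most three laws: the unconditional law, the law given $Q$, and the law given $Q'$. Collect them as $\mathbb EX_Q$, where $X_Q$ is formed from one independent unit under each law.

Every matrix inverted in Step 1 has a bounded inverse. We may thus replace inversion by a globally smooth map that agrees with it on these matrices. Together with Lemma C.1(1), this gives $\bar\Gamma_j(a)=\Psi_j(\mathbb EX_Q,b)$ for a fixed smooth function $\Psi_j$.

We give each cube its own $N=\lfloor c_1n/K\rfloor$ independent copies of $X_Q$, using three new folds for each outcome:

- The first fold is divided among the cubes.
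- From the second fold, each cube takes the first $N$ units that fall in it.
- From the third fold, the cubes above a given $Q'$ take disjoint groups of $N$ units that fall in $Q'$.

For the analysis, extend each fold to an infinite independent sequence, so that all the copies exist and are independent. For small $c_1$, each required count is at most half the expected count. By Chernoff's bound, the actual folds suffice except with probability $CKe^{-cN}$. On that event we output zero, which adds $O(\|\omega\|_1/n)$ to the risk.

We now apply a Taylor correction with independent subsamples (see Koltchinskii and Li, 2023). Fix an integer $q$ with $\eta'(q+1)\ge2$. Split the copies into $q+1$ groups of nearly equal size, with means $\bar X_0,\dots,\bar X_q$. Set
$$\hat\Gamma_j(a)=\sum_{l=0}^q\frac1{l!}D^l\Psi_j(\bar X_0,b)[\bar X_1-\bar X_0,\dots,\bar X_l-\bar X_0].$$
This estimator is bounded and has variance $O(1/N)$. Given $\bar X_0$, its mean is the Taylor polynomial of $\Psi_j$ at $\bar X_0$, evaluated at $\mathbb EX_Q$. Thus, uniformly in $a$,
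$$\|\mathbb E\hat\Gamma_j-\bar\Gamma_j\|\le C\,\mathbb E\|\bar X_0-\mathbb EX_Q\|^{q+1}\le CN^{-(q+1)/2}\le C/n.\tag{14}$$

**Step 3: averaging over cubes.** Replace $\hat\Gamma_j$ by $\mathbb E\hat\Gamma_j$ in $\Lambda(\hat\Gamma)$, one outcome at a time. Given the other blocks, each change is a sum of independent centered terms, one for each cube. View a cube as a subset of $[0,1]^I$, of volume at most $1/K$. By the Cauchy–Schwarz inequality, the variance of the change is at most
$$\frac CN\sum_Q\Big(\int_Q|\omega|\Big)^2\le\frac{C\|\omega\|_2^2}{NK}\le\frac{C'\|\omega\|_2^2}n .$$
With (14), this gives $\mathbb E|\Lambda(\hat\Gamma)-\Lambda(\bar\Gamma)|\le C\|\omega\|_2n^{-1/2}$. Apply (10) on new folds, conditionally on $\hat\Gamma$, and add (13). Since $K^{-\rho}\le n^{-\rho+\eta}$, the theorem follows. ∎

### C.4 Proofs of the corollaries

Corollary 5.3 combines Theorems 4.2 and 5.1.

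For Corollary 5.4(1), note that $2\rho\ge\sum_j\beta_j$. Assigning each element of $S^c$ in turn to the lighter side gives $2\bar\rho\le\sum_j\beta_j+3\beta_{\max}$. Now apply Theorems 5.2 and 4.4.

Suppose that exactly one edge is missing and $J\ge3$. Then $|S|=2$. One $\beta_j$ equals $s/(I-1)$, and the others equal $s/I$. Splitting $S^c$ into two parts of size at most $r-1$ gives the upper bound on $\bar\rho$ in
$$\rho\ge\frac{rs}I,\qquad\bar\rho\le\frac{(r-2)s}I+\frac{2s}{I-1}\le\frac{rs}{I-1}.$$

For part 2, if $I\le2sr$, then $\rho\ge1/2$. Theorems 5.2 and 4.4 give the rate $n^{-1/2+o(1)}$. Otherwise integrality gives $I-1\ge2sr$. Since $r\ge3$,
$$2\bar\rho\le\frac{2sr}I+\frac{4s}{I(I-1)}\le1-\frac1I+\frac2{rI}<1 .$$
Theorem 4.4 then gives a polynomially slower rate.

For part 3, $\mu$ has bounded $C^2$ norm on $\mathcal M_2$. To estimate $\mu(a_1)$, choose a weight $\omega$ supported on an interval of length $h$ that contains $a_1$, with
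$$\int\omega=1,\qquad\int(x-a_1)\,\omega(x)\,dx=0,\qquad|\omega|\le C/h.$$
Theorem 5.2 gives expected error $O(h^2+(nh)^{-1/2}+n^{-\rho+\eta})$, uniformly in $a_1$. If $I<5r$, then $\rho>2/5$, and the choice $h=n^{-1/5}$ with small $\eta$ gives the rate $n^{-2/5}$.

If $I>6r+1$, then $\bar\rho<1/3$, so $2\bar\rho/(1+2\bar\rho)<2/5$. Since $|\int\hat\mu-\theta|\le\int|\hat\mu-\mu|$, Theorem 4.4 rules out the rate $n^{-2/5}$. ∎
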